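# Uniform Convergence for Non-Stationary, Non-Gaussian Linear Processes with Applications to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for dependent data usually divide the sample size by a mixing time. In dimension $d$ and with memory $\tau$, they take effect only after about $d\tau$ observations. The known ways around this loss are tied to the square loss, to well-specified models, or to weak dependence. We give a bound for every sample that is a linear image of independent bounded innovations, with no assumption of stationarity, Gaussianity or mixing. Averages of smooth functions of a few linear features converge uniformly at rate $\widetilde O(\sqrt{(D+K)/T})$, where $D$ is an effective dimension and $K$ measures the memory. The term $D$ is attained by every process driven by random signs, and the term $K$ cannot be removed. For a family of time-varying linear systems, this reduces the sample complexity of misspecified, nonconvex learning from $d\tau$ to $\widetilde O(d+\tau)$. We also show that the additive dependence persists for Lipschitz losses and arbitrary labels when independent trajectories are available, at a polynomial cost in the accuracy.

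## 1 Introduction

Training sets are often cut from trajectories of a dynamical system, from overlapping windows of a sequence, or from overlapping patches of an image. The standard tool for such data is blocking [Yu94, MR08, KM17]. One splits the $T$ observations into blocks as long as the mixing time $\tau$ and treats each block as one sample. For a model with $d$ parameters, the error becomes $\sqrt{d\tau/T}$ instead of $\sqrt{d/T}$. This loss is called *sample size deflation*, and it is unavoidable in the worst case [NWB+20].

A long line of work asks when deflation can be avoided. It can be avoided for least squares in linear systems [SMT+18, TFS24], for well-specified nonlinear regression [KNJN21, ZT22], for some realizable prediction problems [VSGR26], and under Dobrushin-type weak dependence [DDDJ19, UC26]. Ziemann, Tu, Pappas and Matni [ZTPM24] allow misspecification for the square loss over a convex class. Their bound begins after a burn-in in which the block length still multiplies the complexity of the class. Shekhtman, Zhou, Ziemann, Matni and Tu [SZZ+25] observe that for other losses, the general guarantees either deflate by the mixing time or count each trajectory as one sample. They overcome this for well-specified maximum likelihood. These works leave the following question open.

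> For a general loss and a misspecified model, when can the product of dimension and memory be avoided, in the burn-in as well as in the rate?

We answer it for smooth losses of a few linear features and for data that depend linearly on independent noise. Let $\xi_1,\dots,\xi_M$ be independent, mean-zero random vectors in the unit ball of $\mathbb R^q$. Their laws are arbitrary and may differ. A *linear process* is a sample of the form

$$
X_t=\sum_{i=1}^M G_{t,i}\,\xi_i\in\mathbb R^d\quad(t\in[T]),\qquad G_t:=[G_{t,1},\dots,G_{t,M}],\qquad \|G_t\|\le1, \tag{LP}
$$

where the matrices $G_{t,i}\in\mathbb R^{d\times q}$ are deterministic. The condition $\|G_t\|\le 1$ fixes the scale, and the index $t$ need not represent time. Define

$$
D:=\Big\|\big(\operatorname{tr}G_sG_t^\top\big)_{s,t\in[T]}\Big\|,\qquad K:=\Big\|\sum_{t=1}^T G_t^\top G_t\Big\|.
$$

When the innovations are random signs, $D$ is the norm of the expected Gram matrix $(\mathbb E\langle X_s,X_t\rangle)_{s,t}$, and $K$ is the norm of the covariance of $(X_1,\dots,X_T)$. For independent isotropic samples, $D=d$ and $K=1$. One always has $D\le dK$, and $D$ can be far smaller.

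Call $f\in C^5(\mathbb R^k)$ *smooth* if its derivatives of orders $1$ through $5$ along unit vectors are bounded by $1$. Our main result is the following.

**Theorem 1.1.** *Let $(X_t)$ satisfy (LP), let $f_1,\dots,f_T:\mathbb R^k\to\mathbb R$ be smooth, and let $c\in\mathbb R^T$ and $\delta\in(0,1/2)$. Put $L=\log(edkqMT)$. With probability at least $1-\delta$, every $V\in\mathbb R^{d\times k}$ with $\|V\|_F\le1$ satisfies*

$$
\Big|\sum_{t=1}^T c_t\big(f_t(V^\top X_t)-\mathbb Ef_t(V^\top X_t)\big)\Big|\le CL^{5/2}\,|c|\,\sqrt{D+\big(q+k^2+\log(1/\delta)\big)K},
$$

*where $C$ is an absolute constant.*

For $c_t=1/T$ and constant $k$ and $q$, the error is $\widetilde O(\sqrt{(D+K)/T})$, with no burn-in. Appendix A shows that the term $D$ is attained by *every* linear process driven by random signs. It also shows that $K$ cannot be removed, and that covariance information alone does not suffice outside the model (LP). Subgaussian innovations cost only further logarithmic factors (Remark 3.7), and a radius $R\ge1$ for $V$ costs a factor $R^5$.

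Two earlier inequalities are closest to Theorem 1.1. Krahmer, Mendelson and Rauhut [KMR14] treat general linear images of independent variables, but only for the function $f(y)=y^2$. Cherapanamjeri and Nelson [CN22] treat all Lipschitz $f$, but only for stacked Hadamard transforms with Gaussian diagonals, a design with $D=K=d$. To our knowledge, no such bound was known for general designs and non-quadratic functions, even with Gaussian innovations.

### 1.1 Learning from One Trajectory

Suppose that the sample carries labels $y_t\in\{\pm1\}$. Let $\Phi$ be a finite set of losses $\phi:\mathbb R^k\times\{\pm1\}\to[0,1]$. For a neural network, $V$ is the first layer and $\Phi$ is a net over the biases and the remaining layers. Write

$$
\widehat R(\phi,V)=\frac1T\sum_{t=1}^T\phi(V^\top X_t,y_t),\qquad R(\phi,V)=\mathbb E\,\widehat R(\phi,V).
$$

Thus $R$ is the risk on a fresh trajectory.

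**Theorem 1.2.** *Let $(X_t)$ satisfy (LP), and let each $\phi(\cdot,\pm1)$ be smooth. Suppose that the labels are independent given $\xi$, with $\mathbb P(y_t=1\mid\xi)=\pi_t(V_*^\top X_t)$, where the $\pi_t:\mathbb R^k\to[0,1]$ are smooth and $\|V_*\|_F\le1$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

$$
\sup_{\phi\in\Phi,\ \|V\|_F\le1}|\widehat R-R|\le CL^{5/2}\sqrt{\frac{D+dk+\big(q+k^2+\log(|\Phi|/\delta)\big)(K+1)}{T}}.
$$

The excess risk of any empirical risk minimizer is at most twice this bound. The losses need not be convex, and the unknown links $\pi_t$ need not be related to $\Phi$. The memory multiplies the complexity of the upper layers, but it does not multiply the input dimension. We give two examples, with the calculations in Section 4.2.

*Overlapping windows.* Let $X_t$ be the centered one-hot encoding of $w$ consecutive tokens from an alphabet of size $q$, so that $d=wq$. The tokens are independent, and their laws may vary with the position. Then $D+qK\le2d$. For a single neuron the error is $\widetilde O(\sqrt{d/T})$, as for independent windows, whereas blocking gives $\sqrt{dw/T}$.

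*Time-varying systems.* Let $X_1=\omega_0$ and

$$
X_{t+1}=A_tX_t+B_t\omega_t,\qquad A_tA_t^\top+B_tB_t^\top=I, \tag{SYS}
$$

where all coordinates of the $\omega_t$ are independent, centered and in $[-1,1]$. Put $P_{t,t}=I$, and $P_{t,s}=P_{s,t}^\top=A_{t-1}\cdots A_s$ for $t>s$. Then

$$
D\le\max_s\sum_t|\operatorname{tr}P_{t,s}|,\qquad K\le\max_s\sum_t\|P_{t,s}\|. \tag{1}
$$

So the product of dimension and memory can appear only if the transition matrices have large traces. For instance, suppose that $A_t$ passes the state around a ring of $d$ nodes with arbitrary time-varying gains in $[-\gamma,\gamma]$, where $\gamma\le1$. With $\tau=\min\{T,1/(1-\gamma)\}$, we get $D\le d+2\tau$ and $K\le2\tau$. When $\tau=d$, a single neuron is learned to constant accuracy from $\widetilde O(d)$ observations. Blocking requires about $d^2$.

### 1.2 Agnostic Learning from Many Trajectories

Our second application makes no assumption on the labels. We observe $m$ independent copies of a labelled trajectory of length $n$, as in [TFS24, SZZ+25]. Each label may depend on the entire trajectory and on the other labels. The empirical risk now averages over all $mn$ observations.

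**Theorem 1.3.** *Suppose that the covariates of one trajectory satisfy (LP) with parameters $D$ and $K$, and that each $\phi(\cdot,\pm1)$ is $1$-Lipschitz. Let $\varepsilon,\delta\in(0,1/2)$ and $L=\log(edkqMnm)$. If*

$$
m\ge\frac{C\log(1/\delta)}{\varepsilon^2}\qquad\text{and}\qquad mn\ge\frac{Ck^4L^5}{\varepsilon^{14}}\Big(D+\big(q+k^2+\log|\Phi|\big)K\Big),
$$

*then $\sup_{\phi\in\Phi,\,\|V\|_F\le1}|\widehat R-R|\le\varepsilon$ with probability at least $1-\delta$. For smooth losses, $k^4\varepsilon^{-14}$ can be replaced by $\varepsilon^{-6}$.*

After rescaling, this covers the ramp loss and ReLU networks with a bounded Lipschitz loss. Consider the ring system with gains $\pm1$. It has no process noise and never mixes, and counting each trajectory as one sample requires about $d$ trajectories. By Theorem 1.3, $\operatorname{polylog}(d)$ trajectories of length $d$ suffice to learn a single neuron to constant accuracy, whatever the labels are.

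We do not claim that the exponents of $\varepsilon$ in Theorem 1.3 are optimal. We obtain the exponent $2$ only in the smooth settings of Theorems 1.1 and 1.2.

**Organization.** Section 2 outlines the argument, and Section 3 proves Theorem 1.1. Sections 4 and 5 contain the two applications. Appendix A gives the lower bounds, and Appendix B collects the tools that we use.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. The quantity $\|\nabla^lf\|$ is the supremum of the absolute $l$-th derivatives of $f$ along unit vectors, over all points. The subgaussian norm is $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$. We write $\mathbb E_i$ for expectation over $\xi_i$ alone, and $\circ$ for the entrywise product. The letter $C$ denotes absolute constants. Let $\mathcal V=\{V\in\mathbb R^{d\times k}:\|V\|_F\le1\}$. For a pseudometric $\rho$, let $\mathcal N(\rho,r)$ be the least number of sets of $\rho$-diameter at most $r$ that cover $\mathcal V$.

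## 2 Proof Overview

Take $k=q=1$, $|c|=1$ and sign innovations. Write $(\langle v,X_t\rangle)_t=\Lambda_v\xi$, where the matrix $\Lambda_v$ is linear in $v$, and let $F(v)=\sum_tc_tf((\Lambda_v\xi)_t)$. For fixed $v$, the fluctuations of $F(v)$ are subgaussian at scale $\|\Lambda_v\|\le\sqrt K$. A union bound over a net of size $e^{Cd}$ therefore gives $\sqrt{dK}$, which is the deflated rate.

This is wasteful because $\|\Lambda_v\|$ is usually much smaller than $\sqrt K$. For windows of length $d$, it is about $\sqrt d$ when $v$ is a sinusoid and about $\sqrt{\log d}$ when $v$ is random. In general, the unit ball has metric entropy $\widetilde O((D+K)/r^2)$ at scale $r$ in the seminorm $\|\Lambda_v\|$. Chaining would thus prove the theorem if the increment $F(v')-F(v)$ fluctuated at scale $\|\Lambda_{v'-v}\|$. Chaining in this norm is the method of [KMR14] for quadratic $f$. For Gaussian Hadamard transforms, [CN22] show by conditioning that adding a component with disjoint support costs only the norm of that component.

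The usual tools do not give such an increment bound in general. The contraction principle needs independent observations. Lipschitz concentration fails because the gradient of the increment contains the term

$$
\Lambda_v^\top\big(c\circ(f'(\Lambda_{v'}\xi)-f'(\Lambda_v\xi))\big),
$$

whose norm can be of order $\sqrt K$ even when $\|\Lambda_{v'-v}\|$ is of order one.

### 2.1 Our Approach

We pass from $v$ to $v'$ by switching the coefficients of one innovation at a time. This writes the increment as an average of sums $\sum_i\Delta_i$, where $\Delta_i$ is the effect of switching innovation $i$. We split each sum as

$$
\sum_i\Delta_i=\underbrace{\sum_i(\Delta_i-\mathbb E_i\Delta_i)}_{W}+\underbrace{\sum_i\mathbb E_i\Delta_i}_{Q}.
$$

The $i$-th term of $W$ is centered in $\xi_i$, but it depends on all the other innovations. To decouple, we drop a random fraction $p$ of the innovations from the argument of $f$, rescale the others to preserve the mean, and keep only the terms indexed by dropped innovations. Given the retained innovations, these terms are independent, and Hoeffding's inequality involves only $\|\Lambda_{v'-v}\|$. Keeping a fraction $p$ of the terms costs a factor $1/p$. On the other hand, a mean-preserving perturbation of variance $p$ changes a smooth function by only $O(p)$. These factors cancel at each dyadic value of $p$.

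Decoupling by random selectors is classical [BT87]. A dyadic decomposition of sums of this type, with different hypotheses and a subexponential conclusion, appears in the analysis of stable algorithms [BKZ20].

The sum $Q$ does fluctuate at scale $\sqrt K$, but with a small coefficient. By Taylor expansion, this coefficient is at most the largest change in a variance $\mathbb E\langle v,X_t\rangle^2$ plus the largest change in a single entry of $\Lambda_v$. Both quantities have metric entropy $\widetilde O(1/r^2)$. For the variances, this follows from the argument used to learn quantum states [Aar07, ACH+18]. The memory is therefore multiplied only by logarithms.

## 3 Proof of Uniform Concentration

We may assume that $|c|=1$ and $K>0$. Let $F(V)=\sum_tc_tf_t(V^\top X_t)$ and $\Sigma_t=\mathbb EX_tX_t^\top$. Note that $\Sigma_t\preceq G_tG_t^\top\preceq I$. For $U\in\mathbb R^{d\times k}$, define $\Lambda_U:\mathbb R^{Mq}\to\mathbb R^{Tk}$ by $\Lambda_Ux=(U^\top G_tx)_{t\in[T]}$. Then $\|\Lambda_U\|\le\sqrt K\|U\|$. We use three pseudometrics on $\mathcal V$:

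$$
\begin{aligned}
\nu(V,V')&=\|\Lambda_{V'-V}\|,\\
\beta(V,V')&=\max_{t,i}\|(V'-V)^\top G_{t,i}\|,\\
\kappa(V,V')&=\max_t\|V'^\top\Sigma_tV'-V^\top\Sigma_tV\|_1.
\end{aligned}
$$

**Proposition 3.1.** *For all $V,V'\in\mathcal V$,*

$$
\big\|F(V')-F(V)-\mathbb E[F(V')-F(V)]\big\|_{\psi_2}\le C\big(L\nu+\sqrt K(\beta+\kappa)\big).
$$

Fix $V$ and $V'$ until the proposition is proved. For $x$ in the unit ball of $\mathbb R^q$, put

$$
a_{t,i}(x)=V^\top G_{t,i}x,\qquad a'_{t,i}(x)=V'^\top G_{t,i}x,\qquad \alpha_{t,i}=\max\{\|V^\top G_{t,i}\|,\|V'^\top G_{t,i}\|\}.
$$

Since $\sum_i\|V^\top G_{t,i}\|_F^2=\|V^\top G_t\|_F^2\le1$, and likewise for $V'$, we have

$$
\sum_i\alpha_{t,i}^2\le2\qquad\text{for every }t. \tag{2}
$$

We identify an array $b=(b_{t,i})$ of vectors in $\mathbb R^k$ with a $Tk\times M$ matrix. For any $x_1,\dots,x_M\in\mathbb R^q$, the array $(U^\top G_{t,i}x_i)$ is the product of $\Lambda_U$ with the block diagonal matrix whose blocks are the columns $x_i$. Hence

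$$
\big\|(U^\top G_{t,i}x_i)_{t,i}\big\|\le\|\Lambda_U\|\max_i|x_i|. \tag{3}
$$

The following deterministic estimate is used for both $W$ and $Q$.

**Claim 3.2.** *Let $b,b'$ be arrays with $|b_{t,i}|,|b'_{t,i}|\le2\alpha_{t,i}$. Let $g_t:\mathbb R^k\to\mathbb R$ satisfy $\|\nabla g_t\|,\|\nabla^2g_t\|\le\lambda$. Then*

$$
\sum_i\Big(\sum_t|c_t|\,\alpha_{t,i}\,|b'_{t,i}-b_{t,i}|\Big)^2\le2\|b'-b\|^2, \tag{4}
$$

$$
\sum_i\Big(\sum_tc_t\big[g_t(b'_{t,i})-g_t(b_{t,i})\big]\Big)^2\le15\lambda^2\|b'-b\|^2. \tag{5}
$$

*Proof.* Every column of $b'-b$ has norm at most $\|b'-b\|$. By Cauchy–Schwarz, the $i$-th summand in (4) is at most $\|b'-b\|^2\sum_tc_t^2\alpha_{t,i}^2$. Summing over $i$ and using (2) proves (4).

For (5), we have

$$
\big|g_t(b'_{t,i})-g_t(b_{t,i})-\langle\nabla g_t(0),b'_{t,i}-b_{t,i}\rangle\big|\le2\lambda\alpha_{t,i}|b'_{t,i}-b_{t,i}|.
$$

After summation over $t$, the linear terms form the vector $(b'-b)^\top(c_t\nabla g_t(0))_t\in\mathbb R^M$, whose norm is at most $\lambda\|b'-b\|$. By (4), the remainders form a vector of norm at most $2\sqrt2\lambda\|b'-b\|$. Finally, $(1+2\sqrt2)^2\le15$. $\square$

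We now interpolate between $V$ and $V'$. For $\sigma\in\{0,1\}^M$, let

$$
z_{t,i}=(1-\sigma_i)\,a_{t,i}(\xi_i)+\sigma_i\,a'_{t,i}(\xi_i),\qquad Y_t=\sum_iz_{t,i},\qquad H(\sigma)=\sum_tc_tf_t(Y_t).
$$

The effect on $H$ of switching $\sigma_i$ from $0$ to $1$ is

$$
\Delta_i=\sum_tc_t\Big[f_t\big(Y_t-z_{t,i}+a'_{t,i}(\xi_i)\big)-f_t\big(Y_t-z_{t,i}+a_{t,i}(\xi_i)\big)\Big].
$$

If $\sigma$ has independent Bernoulli$(s)$ entries, then $\frac{d}{ds}\mathbb E_\sigma H=\mathbb E_\sigma\sum_i\Delta_i$. Integrating over $s\in[0,1]$ shows that $F(V')-F(V)$ is a convex combination, with deterministic weights, of the variables $\sum_i\Delta_i$ over $\sigma\in\{0,1\}^M$. It therefore suffices to bound each of these variables after centering. Fix $\sigma$, and write

$$
\sum_i\Delta_i=W+Q,\qquad W=\sum_i(\Delta_i-\mathbb E_i\Delta_i),\qquad Q=\sum_i\mathbb E_i\Delta_i.
$$

We first treat $W$. Let $g=(g_t)_{t\in[T]}$ be a tuple of functions, possibly random but not depending on $\xi_i$. Define

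$$
\partial_ig(x)=\sum_tc_t\big[g_t(a'_{t,i}(x))-g_t(a_{t,i}(x))\big],\qquad\bar\partial_ig=\partial_ig(\xi_i)-\mathbb E_i\,\partial_ig(\xi_i).
$$

Both operations are linear in $g$. For $\eta\in\mathbb R^M$, let $\eta^{-i}$ be $\eta$ with its $i$-th entry replaced by zero.

**Claim 3.3.** *Let $\eta$ be independent of $\xi$, with i.i.d. finitely valued entries, and let $p=\mathbb P(\eta_1=0)>0$. For each value of $\eta$, let $g^\eta$ be a tuple that depends on $\xi$ only through $(\xi_j:\eta_j\ne0)$. Suppose that $\|\nabla g^\eta_t\|,\|\nabla^2g_t^\eta\|\le\lambda$ always holds. Then*

$$
\Big\|\sum_i\mathbb E_\eta\,\bar\partial_ig^{\eta^{-i}}\Big\|_{\psi_2}\le\frac{C\lambda\nu}p.
$$

*Proof.* The vector $\eta^{-i}$ has the law of $\eta$ conditioned on $\eta_i=0$. Therefore

$$
\sum_i\mathbb E_\eta\,\bar\partial_ig^{\eta^{-i}}=\frac1p\,\mathbb E_\eta\sum_{i:\eta_i=0}\bar\partial_ig^\eta.
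$$

Fix $\eta$ and condition on $(\xi_j:\eta_j\ne0)$, which fixes $g^\eta$. The terms of the inner sum are now independent and centered. The $i$-th term is bounded by $2|\partial_ig^\eta(x_i)|$, where $x_i$ maximizes $|\partial_ig^\eta|$ over the unit ball.

Apply (5) with $b_{t,i}=a_{t,i}(x_i)$ and $b'_{t,i}=a'_{t,i}(x_i)$. By (3) we have $\|b'-b\|\le\nu$, so $\sum_i|\partial_ig^\eta(x_i)|^2\le15\lambda^2\nu^2$. By Fact B.1, the inner sum has conditional $\psi_2$ norm at most $C\lambda\nu$. This bound is deterministic, so it also holds unconditionally. Averaging over $\eta$ finishes the proof. $\square$

**Claim 3.4.** *We have $\mathbb EW=0$ and $\|W\|_{\psi_2}\le CL\nu$.*

*Proof.* Each term of $W$ is centered. For $\eta\in[0,2]^M$, define

$$
h_t^\eta(y)=f_t\Big(y+\sum_j\eta_jz_{t,j}\Big).
$$

Then $W=\sum_i\bar\partial_ih^{\mathbf 1^{-i}}$, and $h^\eta$ depends only on the $\xi_j$ with $\eta_j\ne0$.

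Let $J=\lceil\log_2(2M)\rceil$. Take independent vectors $\zeta^1,\dots,\zeta^J$ with i.i.d. entries. Each entry of $\zeta^l$ equals $0$ with probability $2^{-l-1}$ and equals $(1-2^{-l-1})^{-1}$ otherwise. It has mean $1$ and variance at most $2^{-l}$.

Put $\eta(l)=\zeta^l\circ\cdots\circ\zeta^J$ and $\eta(J+1)=\mathbf 1$. The entries of $\eta(l)$ lie in $[0,2]$, because $\prod_{l\ge1}(1-2^{-l-1})\ge1/2$. For $l\le J$, they vanish with probability at least $2^{-l-1}$. Define

$$
W_l=\sum_i\mathbb E_{\eta(l)}\,\bar\partial_ih^{\eta(l)^{-i}},
$$

so that $W_{J+1}=W$. Claim 3.3 with $\lambda=1$ and $p\ge1/4$ gives $\|W_1\|_{\psi_2}\le C\nu$.

Now fix $l\in[J]$ and set $g^\eta=\mathbb E_{\zeta^l}h^{\zeta^l\circ\eta}-h^\eta$. Since $(\zeta^l\circ\eta)^{-i}=\zeta^l\circ\eta^{-i}$, we have

$$
W_l-W_{l+1}=\sum_i\mathbb E_{\eta(l+1)}\,\bar\partial_ig^{\eta(l+1)^{-i}}. \tag{6}
$$

Moreover, $g^\eta_t(y)=\mathbb E_{\zeta^l}h_t^\eta(y+e)-h_t^\eta(y)$, where $e=\sum_j(\zeta^l_j-1)\eta_jz_{t,j}$. For every value of $\xi$, the vector $e$ has mean zero over $\zeta^l$, and (2) gives $\mathbb E_{\zeta^l}|e|^2\le8\cdot2^{-l}$. We apply Taylor's theorem to the first and second derivatives of $h_t^\eta$. The linear terms vanish, so

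$$
\|\nabla g_t^\eta\|,\ \|\nabla^2g_t^\eta\|\le\lambda_l:=4\cdot2^{-l}.
$$

If $l<J$, Claim 3.3 applies to (6) with $p\ge2^{-l-2}$ and gives $\|W_l-W_{l+1}\|_{\psi_2}\le C\nu$.

If $l=J$, we bound the terms of (6) directly. For every $\eta\in[0,2]^M$ and $|x|\le1$, Cauchy–Schwarz and (3) give

$$
|\partial_ig^\eta(x)|\le\lambda_J\sum_t|c_t|\,|a'_{t,i}(x)-a_{t,i}(x)|\le\lambda_J\nu.
$$

Hence $|W_J-W_{J+1}|\le2M\lambda_J\nu\le4\nu$. Summing the $J+1\le CL$ contributions proves the claim. $\square$

**Claim 3.5.** *We have $\|Q-\mathbb EQ\|_{\psi_2}\le C\sqrt K(\beta+\kappa)$.*

*Proof.* Define the deterministic functions

$$
r_{t,i}(y)=\mathbb E\big[f_t(y+a'_{t,i}(\xi_i))-f_t(y+a_{t,i}(\xi_i))\big].
$$

Since $Y_t-z_{t,i}$ does not depend on $\xi_i$, we have $Q=\sum_{t,i}c_t\,r_{t,i}(Y_t-z_{t,i})$. We first show that

$$
\|\nabla^lr_{t,i}\|\le\alpha_{t,i}\beta\quad(1\le l\le3),\qquad\Big\|\nabla^l\sum_ir_{t,i}\Big\|\le\kappa+\beta\quad(1\le l\le2). \tag{7}
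$$

Let $g$ be an $l$-th derivative of $f_t$ along unit vectors. Abbreviate $a=a_{t,i}(\xi_i)$, $a'=a'_{t,i}(\xi_i)$ and $a_s=(1-s)a+sa'$. Then $|a_s|\le\alpha_{t,i}$, $|a'-a|\le\beta$ and $\mathbb E[a'-a]=0$. Consequently,

$$
\mathbb E[g(y+a')-g(y+a)]=\int_0^1\mathbb E\big\langle\nabla g(y+a_s)-\nabla g(y),\,a'-a\big\rangle\,ds.
$$

For $l\le3$ we have $\|\nabla^2g\|\le1$, which gives the first bound in (7). For $l\le2$ we also have $\|\nabla^3g\|\le1$. Up to an error of $\alpha_{t,i}^2\beta/2$, the integral then equals

$$
\int_0^1\mathbb E\langle\nabla^2g(y)a_s,a'-a\rangle\,ds=\tfrac12\big\langle\nabla^2g(y),\,\mathbb E[a'a'^\top-aa^\top]\big\rangle.
$$

By independence, the matrices $\mathbb E[a'a'^\top-aa^\top]$ sum over $i$ to $V'^\top\Sigma_tV'-V^\top\Sigma_tV$. Together with (2), this gives the second bound in (7).

Fix a value of $\xi$ and let $u_t(y)=\sum_ir_{t,i}(Y_t-z_{t,i}+y)$. Comparing $u_t(y)$ with $\sum_ir_{t,i}(Y_t+y)$ and using (7), we get

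$$
\|\nabla u_t\|,\ \|\nabla^2u_t\|\le\kappa+\beta+\sum_i\alpha_{t,i}^2\beta\le\kappa+3\beta.
$$

Let $x_1,\dots,x_M$ be arbitrary points of the unit ball. Let $Q^{(j)}$ be the value of $Q$ when $\xi_j$ alone is replaced by $x_j$, and let $b_{t,j}$ be the resulting change in $z_{t,j}$. Then $|b_{t,j}|\le2\alpha_{t,j}$. Applying (3) separately to the columns with $\sigma_j=0$ and with $\sigma_j=1$ gives $\|b\|\le4\sqrt K$.

The replacement shifts the argument of $r_{t,i}$ by $b_{t,j}$ when $i\ne j$, and leaves it unchanged when $i=j$. Thus

$$
Q^{(j)}-Q=\sum_tc_t\big[u_t(b_{t,j})-u_t(0)\big]-\sum_tc_t\big[r_{t,j}(Y_t-z_{t,j}+b_{t,j})-r_{t,j}(Y_t-z_{t,j})\big].
$$

By (7), the second sum is at most $\beta\sum_t|c_t|\alpha_{t,j}|b_{t,j}|$ in absolute value. Using (5) for the first sum and (4) for the second, we obtain

$$
\sum_j(Q^{(j)}-Q)^2\le CK(\beta+\kappa)^2.
$$

This holds for all $\xi$ and all $x_1,\dots,x_M$, so Fact B.2 proves the claim. $\square$

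Claims 3.4 and 3.5 hold for every $\sigma$, and together they prove Proposition 3.1. It remains to bound the entropy of the pseudometric $\rho=L\nu+\sqrt K(\beta+\kappa)$.

**Claim 3.6.** *For all $r>0$, we have $\log\mathcal N(\rho,r)\le CL^3\big(D+(q+k^2)K\big)/r^2$.*

*Proof.* Let $\Gamma\in\mathbb R^{d\times k}$ have independent standard Gaussian entries, and let $E_{jl}$ denote the matrix units. Then $\Lambda_\Gamma=\sum_{j,l}\Gamma_{jl}\Lambda_{E_{jl}}$, and

$$
\sum_{j,l}\Lambda_{E_{jl}}\Lambda_{E_{jl}}^\top=\big(\operatorname{tr}G_sG_t^\top\big)_{s,t}\otimes I_k,\qquad\sum_{j,l}\Lambda_{E_{jl}}^\top\Lambda_{E_{jl}}=k\sum_tG_t^\top G_t.
$$

Fact B.3 gives $\mathbb E\|\Lambda_\Gamma\|\le C\sqrt{L(D+kK)}$.

Each $G_{t,i}$ has rank at most $q$ and norm at most $1$. Hence $\|\Gamma^\top G_{t,i}\|$ is a $1$-Lipschitz function of $\Gamma$ with mean at most $\sqrt k+\sqrt q$. Gaussian concentration gives $\mathbb E\max_{t,i}\|\Gamma^\top G_{t,i}\|\le C\sqrt{k+q+L}$.

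By Fact B.4 for $\nu$ and $\beta$, and by Lemma B.6 for $\kappa$,

$$
\log\mathcal N(\nu,r)\le\frac{CL(D+kK)}{r^2},\qquad\log\mathcal N(\beta,r)\le\frac{C(k+q+L)}{r^2},\qquad\log\mathcal N(\kappa,r)\le\frac{CL(L+k^2)}{r^2}.
$$

Intersecting covers at the scales $r/(3L)$, $r/(3\sqrt K)$ and $r/(3\sqrt K)$ proves the claim. $\square$

*Proof of Theorem 1.1.* We have $\nu\le\sqrt K\|V'-V\|_F$, $\beta\le\|V'-V\|_F$ and $\kappa\le2\|V'-V\|_F$. Thus $\rho\le4L\sqrt K\|V'-V\|_F$. In particular, $\mathcal V$ has $\rho$-diameter at most $8L\sqrt K$, and a volume argument gives

$$
\log\mathcal N(\rho,r)\le dk\log\big(1+CL\sqrt K/r\big).
$$

We use this bound for $r\le L\sqrt{K/(dk)}$ and Claim 3.6 for larger $r$. This yields

$$
\int_0^\infty\sqrt{\log\mathcal N(\rho,r)}\,dr\le CL^{3/2}\sqrt K+CL^{5/2}\sqrt{D+(q+k^2)K}.
$$

The process $F(V)-\mathbb EF(V)$ is continuous and vanishes at $V=0$. The theorem now follows from Proposition 3.1 and Fact B.5. $\square$

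**Remark 3.7.** Suppose that $q=1$ and the innovations satisfy only $\|\xi_i\|_{\psi_2}\le1$. Truncate them at $B=C\sqrt{L+\log(1/\delta)}$ and recenter them to obtain $\tilde\xi$. Then $\mathbb E|\xi-\tilde\xi|\le1$, and $|\xi-\tilde\xi|\le1$ with probability at least $1-\delta/2$. Each $F(V)$ is $\sqrt K$-Lipschitz in $\xi$. Applying the theorem to $\tilde\xi/(2B)$ therefore gives the same bound with an extra factor $CB^5$.

## 4 Learning from One Trajectory

### 4.1 Proof of Theorem 1.2

We compare both $\widehat R$ and $R$ with the conditional mean

$$
\overline R(\phi,V):=\mathbb E[\widehat R(\phi,V)\mid\xi]=\frac1T\sum_tf_t(U^\top X_t),\qquad U=\frac{[V,V_*]}{\sqrt2}\in\mathbb R^{d\times2k},
$$

where

$$
f_t(u,u')=\pi_t(\sqrt2u')\,\phi(\sqrt2u,1)+\big(1-\pi_t(\sqrt2u')\big)\,\phi(\sqrt2u,-1).
$$

We have $\|U\|_F\le1$. Since $\pi_t$ and $\phi$ take values in $[0,1]$, the product rule shows that $f_t/C$ is smooth. Theorem 1.1 and a union bound over $\Phi$ give, with probability at least $1-\delta/2$,

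$$
\sup_{\phi,V}|\overline R-R|\le CL^{5/2}\sqrt{\frac{D+\big(q+k^2+\log(|\Phi|/\delta)\big)K}T}.
$$

Now condition on $\xi$. Since $|X_t|\le\sqrt M$, both $\widehat R$ and $\overline R$ are $\sqrt M$-Lipschitz in $V$. Take an $(MT)^{-1/2}$-net of $\mathcal V$ in Frobenius norm with at most $e^{CdkL}$ points. At each point, $\widehat R$ is an average of independent variables in $[0,1]$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta/2$,

$$
\sup_{\phi,V}|\widehat R-\overline R|\le C\sqrt{\frac{dkL+\log(|\Phi|/\delta)}T}.
$$

Adding the two bounds proves the theorem. $\square$

### 4.2 The Examples

For overlapping windows, let $\xi_i$ be the centered one-hot vector of token $i$, divided by $\sqrt2$. Then $X_t=(\xi_t,\dots,\xi_{t+w-1})$, and $G_t$ selects $w$ consecutive blocks. For $s\ne t$, the matrix $G_sG_t^\top$ has zero diagonal, so $D=d$. Each token lies in at most $w$ windows, so $K\le w$. Hence $D+qK\le2d$.

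For (SYS), the innovations are the coordinates of the $\omega_t$, and $q=1$. Induction gives $G_tG_t^\top=I$ and $G_tG_s^\top=P_{t,s}$. Thus $D$ is the norm of the symmetric matrix $(\operatorname{tr}P_{t,s})$, and $K$ is the norm of the symmetric block matrix $(P_{t,s})$. Bounding these norms by row sums gives (1).

For the ring, $A_t$ is the cyclic shift times a diagonal matrix with entries in $[-\gamma,\gamma]$. Let $h=|t-s|$. Then $\|P_{t,s}\|\le\gamma^h$, so $K\le2\tau$. The trace of $P_{t,s}$ vanishes unless $d$ divides $h$, in which case it is at most $d\gamma^h$ in absolute value. Therefore

$$
D\le d+2\sum_{j\ge1:\,jd<T}d\gamma^{jd}\le d+2\sum_{h=1}^{T-1}\gamma^h\le d+2\tau.
$$

## 5 Agnostic Learning from Many Trajectories

Arbitrary labels are not covered directly by Theorem 1.1. The next lemma removes them, provided that the empirical inner products between *pairs* of hypotheses converge uniformly.

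**Lemma 5.1.** *Let $Z,Z_1,\dots,Z_N$ be i.i.d., and let $\Theta$ be countable. Let $w$ and $g_\theta$, for $\theta\in\Theta$, be measurable maps into the unit ball of a Euclidean space. Put*

$$
\mathcal E(Z)=\sup_{\theta,\theta'}\big|\langle g_\theta(Z),g_{\theta'}(Z)\rangle-\mathbb E\langle g_\theta(Z),g_{\theta'}(Z)\rangle\big|.
$$

*Then*

$$
\mathbb E\sup_\theta\Big|\frac1N\sum_{j=1}^N\langle w(Z_j),g_\theta(Z_j)\rangle-\mathbb E\langle w(Z),g_\theta(Z)\rangle\Big|\le\sqrt{\frac1N+4\,\mathbb E\,\mathcal E(Z)}.
$$

*Proof.* By monotone convergence, we may assume that $\Theta$ is finite. Adding the maps $-g_\theta$ leaves $\mathcal E$ unchanged and lets us drop the absolute value. Let $\hat\theta$ attain the supremum. Let $\mu$ be its law, and let $\mu_j$ be its conditional law given $Z_j$. The left side equals

$$
\frac1N\sum_j\mathbb E\langle w(Z_j),h_j(Z_j)\rangle,\qquad\text{where }h_j=\sum_\theta\big(\mu_j(\theta)-\mu(\theta)\big)g_\theta.
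$$

By Cauchy–Schwarz, this is at most $\big(N^{-1}\sum_j\mathbb E|h_j(Z_j)|^2\big)^{1/2}$.

Let $\mathcal H$ be the Hilbert space of maps with norm $\|g\|_{\mathcal H}^2=\mathbb E|g(Z)|^2$. The coefficients of $h_j$ have $\ell_1$ norm at most $2$. Expanding the square therefore gives

$$
|h_j(Z_j)|^2\le\|h_j\|_{\mathcal H}^2+4\,\mathcal E(Z_j).
$$

View $g_{\hat\theta}$ as a random element of the unit ball of $\mathcal H$. Then $h_j=\mathbb E[g_{\hat\theta}\mid Z_j]-\mathbb Eg_{\hat\theta}$ is its orthogonal projection onto the centered $\mathcal H$-valued functions of $Z_j$. By independence, these subspaces are orthogonal for different $j$. Bessel's inequality gives $\sum_j\mathbb E\|h_j\|_{\mathcal H}^2\le1$, which proves the lemma. $\square$

*Proof of Theorem 1.3.* Convolve each $\phi(\cdot,y)$ with $N(0,s^2I_k)$, where $s=\varepsilon/(8\sqrt k)$. This changes each loss by at most $\varepsilon/8$, so it changes $\sup|\widehat R-R|$ by at most $\varepsilon/4$. The new losses take values in $[0,1]$. Placing one derivative on the loss and the rest on the Gaussian density shows that their derivatives of order $1\le l\le5$ are at most $Cs^{1-l}$. We bound $\mathbb E\sup|\widehat R-R|$ for these smoothed losses.

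Let $N=\lceil32/\varepsilon^2\rceil$ and $b=\lfloor m/N\rfloor\ge m/(2N)$. The empirical risk is the average of the empirical risks of all subsets of $Nb$ trajectories. By Jensen's inequality, it suffices to treat $Nb$ trajectories. Divide them into i.i.d. groups $Z_1,\dots,Z_N$ of $b$ trajectories each. A group is a linear process with $bn$ observations. Its parameters are still $D$ and $K$, because the two matrices that define them are block diagonal.

Write $\phi(u,y_t)=\sum_{y=\pm1}\mathbf 1\{y_t=y\}\,\phi(u,y)$, and fix $y$. For $\theta=(\phi,V)$, define

$$
g_\theta(Z)=\frac{\big(\phi(V^\top X_t,y)\big)_t}{\sqrt{bn}},\qquad w(Z)=\frac{\big(\mathbf 1\{y_t=y\}\big)_t}{\sqrt{bn}},
$$

where $t$ runs over the group. By continuity, we may restrict $V$ to a countable dense subset of $\mathcal V$.

The inner product $\langle g_\theta(Z),g_{\theta'}(Z)\rangle$ is the average of $f(U^\top X_t)$, where

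$$
U=[V,V']/\sqrt2,\qquad f(u,u')=\phi(\sqrt2u,y)\,\phi'(\sqrt2u',y).
$$

By the product rule, $f/(Cs^{-4})$ is smooth. Apply Theorem 1.1, take a union bound over the pairs $\phi,\phi'\in\Phi$, and integrate the tail. This gives

$$
\mathbb E\,\mathcal E(Z)\le Cs^{-4}L^{5/2}\sqrt{\frac{D+(q+k^2+\log|\Phi|)K}{bn}}\le\frac{\varepsilon^2}{128},
$$

where the last step uses the assumption on $mn$. By Lemma 5.1, each of the two values of $y$ contributes at most $\varepsilon/4$ in expectation. For the original losses, we conclude that $\mathbb E\sup|\widehat R-R|\le3\varepsilon/4$.

Replacing one trajectory changes this supremum by at most $1/m$. McDiarmid's inequality and the assumption on $m$ complete the proof. For smooth losses we omit the convolution, and the factor $s^{-4}$ disappears. $\square$

## Appendix A: Optimality of Theorem 1.1

Throughout this appendix, $k=1$. We first show that the term $D$ is needed for every choice of coefficient matrices.

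**Theorem A.1.** *Consider any process (LP) with $q=1$ and uniform sign innovations, and let $f_t(y)=y$. There is a unit vector $c$ such that, with probability at least $1/12$,*

$$
\sup_{|v|\le1}\Big|\sum_tc_t\big(f_t(\langle v,X_t\rangle)-\mathbb Ef_t(\langle v,X_t\rangle)\big)\Big|\ge\sqrt{D/2}.
$$

*Proof.* Let $c$ be a top eigenvector of $(\operatorname{tr}G_sG_t^\top)_{s,t}$. The supremum equals $|S|$, where $S=\sum_tc_tX_t$, and $\mathbb E|S|^2=D$. Since $S$ is a Rademacher sum of vectors, expanding the fourth moment gives $\mathbb E|S|^4\le3D^2$. The Paley–Zygmund inequality completes the proof. $\square$

Next, the term $K$ cannot be dropped.

**Theorem A.2.** *Let $d\ge2$ be a power of two and let $T=d(d-1)/2$. There is a process (LP) with $q=1$, $D=d$ and $K=T$ for which, always,*

$$
\sup_{|v|\le1}\frac1T\sum_t\big(\cos\langle v,X_t\rangle-\mathbb E\cos\langle v,X_t\rangle\big)\ge1-e^{-1/2}.
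$$

*Proof.* Consider the $d\times d$ tensor products of the matrices

$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

They are signed permutation matrices and form an orthogonal basis of $\mathbb R^{d\times d}$. Each is symmetric or antisymmetric, so exactly $T$ are antisymmetric. Call these $G_1,\dots,G_T$, and let $\xi$ be uniform on $\{\pm1\}^d$. Then $D=d$ and $K=T$.

Every fixed $v\in\{\pm d^{-1/2}\}^d$ satisfies $\mathbb E\cos\langle v,X_t\rangle=\cos(d^{-1/2})^d\le e^{-1/2}$. By antisymmetry, the choice $v=\xi/\sqrt d$ gives $\langle v,X_t\rangle=0$ for all $t$. $\square$

Finally, the linear dependence on the innovations matters. Let $X_t=\epsilon_tZ_{\lceil t/\tau\rceil}$, where the $\epsilon_t$ are uniform signs, the $Z_j$ are uniform on $\{\pm1\}^d$, and all are independent. This sample has the same covariances as an independent isotropic one. Yet for $T\le\tau(d-1)$, some unit vector $v$ is orthogonal to every $X_t$. Its empirical average of $\cos\langle v,X_t\rangle$ is $1$, while its population value is $\prod_i\cos v_i\le e^{-1/2}$. Here about $d\tau$ observations are necessary for uniform convergence.

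## Appendix B: Standard Results and a Supporting Lemma

**Fact B.1** (Hoeffding; [BLM13, Theorem 2.8]). If $Z_i$ are independent and centered, with $|Z_i|\le b_i$, then $\|\sum_iZ_i\|_{\psi_2}\le C(\sum_ib_i^2)^{1/2}$.

**Fact B.2** ([BLM13, Theorem 6.7], applied to $Q$ and $-Q$). Let $Q$ be a function of independent variables $\xi_1,\dots,\xi_M$, and let $Q^{(j)}$ be its value when $\xi_j$ is replaced by $x_j$. If $\sum_j(Q^{(j)}-Q)^2\le v$ for all $\xi$ and all $x_1,\dots,x_M$, then $\mathbb P(|Q-\mathbb EQ|>u)\le2e^{-u^2/(2v)}$ for all $u>0$.

**Fact B.3** ([Tro15, Theorem 4.1.1]). For $n_1\times n_2$ matrices $B_j$ and independent standard Gaussians $\gamma_j$,

$$
\mathbb E\Big\|\sum_j\gamma_jB_j\Big\|\le\sqrt{2v\log(n_1+n_2)},\qquad v=\max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|,\Big\|\sum_jB_j^\top B_j\Big\|\Big\}.
$$

**Fact B.4** (dual Sudakov inequality; [LT91, Section 3.3]). Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^n$ and let $\gamma$ be a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp\big(C(\mathbb E\|\gamma\|_*)^2/r^2\big)$ sets of $\|\cdot\|_*$-diameter at most $r$.

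**Fact B.5** (Dudley's inequality; [Ver18, Theorem 8.1.6]). Let $(Z_V)_{V\in\mathcal V}$ be a continuous process with $\|Z_V-Z_{V'}\|_{\psi_2}\le\rho(V,V')$. With probability at least $1-2e^{-u^2}$,

$$
\sup_{V,V'}|Z_V-Z_{V'}|\le C\int_0^\infty\sqrt{\log\mathcal N(\rho,r)}\,dr+Cu\operatorname{diam}(\mathcal V,\rho).
$$

The last lemma is a covering version of the matrix multiplicative weights argument in [ACH+18].

**Lemma B.6.** *For all $r>0$, we have $\log\mathcal N(\kappa,r)\le CL(L+k^2)/r^2$.*

*Proof.* Since $\kappa\le2$ on $\mathcal V$, it suffices to bound $\mathcal N(\kappa,4r)$ for $r\le1$. Let $\mathcal S$ be a $1/2$-net of the operator norm unit ball of symmetric $k\times k$ matrices, with $|\mathcal S|\le5^{k^2}$. Every symmetric $A$ then satisfies $\|A\|_1\le2\max_{S\in\mathcal S}|\operatorname{tr}SA|$.

Associate to $V\in\mathcal V$ the positive semidefinite matrix

$$
P_V=\operatorname{vec}(V)\operatorname{vec}(V)^\top\oplus\big(1-\|V\|_F^2\big),
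$$

which has order $dk+1$ and trace one. Call the matrices $B=(S\otimes\Sigma_t)\oplus0$, for $S\in\mathcal S$ and $t\in[T]$, *tests*. Each test satisfies $\|B\|\le1$ and $\operatorname{tr}P_VB=\operatorname{tr}SV^\top\Sigma_tV$.

For symmetric $H$, let $P(H)=e^H/\operatorname{tr}e^H$ and

$$
\Psi(H)=\log\operatorname{tr}e^H-\operatorname{tr}P_VH.
$$

Then $\Psi\ge0$ and $\Psi(0)=\log(dk+1)$. For $|s|\le1$ we have $e^{sB}\preceq I+sB+s^2I$. The Golden–Thompson inequality $\operatorname{tr}e^{H+sB}\le\operatorname{tr}(e^He^{sB})$ therefore gives

$$
\Psi(H+sB)\le\Psi(H)+s\operatorname{tr}\big[(P(H)-P_V)B\big]+s^2.
$$

Start from $H=0$. While some test has $|\operatorname{tr}[(P(H)-P_V)B]|>r$, add $\pm(r/2)B$ to $H$, choosing the sign that makes the linear term negative. Each step lowers $\Psi$ by at least $r^2/4$, so there are at most $4\log(dk+1)/r^2$ steps. As $V$ varies, the final matrix $H$ takes at most

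$$
\big(2T\,5^{k^2}+1\big)^{4\log(dk+1)/r^2}
$$

values. If $V$ and $V'$ lead to the same $H$, then $|\operatorname{tr}[(P_V-P_{V'})B]|\le2r$ for every test $B$. Hence $\kappa(V,V')\le4r$, and the lemma follows by taking logarithms. $\square$
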